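\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exa}[theo]{Example}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\SSS}{{\mathcal S}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\Bf}{{\mathfrak B}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tw}{tw}

\begin{document}
\title{The cost of observability and controllability for tail-biting trellises over finite rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a finite field, every unobservable or uncontrollable linear tail-biting trellis can be locally reduced. We show that this fails over every finite ring that is not semisimple, and we determine the worst-case loss among linear trellises. Over $\Z_{p^k}$, requiring observability, controllability, or both can raise the optimal number of states to the power $2-1/k$, and no more. For a general finite ring, with finite modules as alphabets, the exponent for both properties together reaches its largest possible value $2$ exactly when the ring has infinite representation type. On general graphs, over a certain ring with $16$ elements, it is at least the treewidth divided by the maximum degree.
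\end{abstract}

\section{Introduction}
This paper concerns tail-biting trellises for codes over finite rings. Such a trellis may need only the square root of the number of states of a conventional one~\cite{CFV99}. A minimal conventional trellis is observable and controllable, for group codes as well as over fields. We ask how much of the saving remains if a tail-biting trellis must have these two properties too.

Over a field, all of it remains. Gluesing-Luerssen and Forney showed that a locally irreducible trellis is observable and controllable \cite[Thm.~III.1]{GLF12}. For codes without short words or short dual words, they characterized local irreducibility by stronger ``span-two'' versions of these properties \cite[Thm.~IV.4]{GLF12}; see also~\cite{GLF13}. It is stated in \cite[Secs.~I, II]{FGL13} that the first result carries over to finite abelian groups.

We will see that both results fail over $\Z_4$, and that the failure cannot be repaired by nonlocal changes. Section~\ref{S-Up} bounds the cost of the two properties over an arbitrary finite ring, and Section~\ref{S-Low} constructs codes showing that the exponents in these bounds are exact. Section~\ref{S-Zq} obtains the same exponent for the span-two conditions, for codes in $\Z_{p^k}^n$ that meet the hypothesis of \cite[Thm.~IV.4]{GLF12}. Section~\ref{S-Graph} shows that on general graphs the exponent can be unbounded. Earlier work is compared in the last section.

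\medskip
Our notation follows~\cite{GLF12}. Let $R\neq0$ be a finite ring with identity. All modules are finite left modules, and all maps are linear. A \emph{code} is a submodule $\CC$ of $\A=\prod_{i\in\Z_n}\A_i$, where $n\geq3$ and the alphabets $\A_i$ are modules. A \emph{trellis} $T$ consists of state modules $\SSS_i$ and submodules $\CC_i\subseteq\SSS_i\times\A_i\times\SSS_{i+1}$ of \emph{branches}. Its \emph{size} is $|T|=\max_i|\SSS_i|$.

Put $\SSS=\prod_i\SSS_i$. A \emph{trajectory} is a pair $(a,s)\in\A\times\SSS$ with $(s_i,a_i,s_{i+1})\in\CC_i$ for all $i$. The trajectories form the \emph{behavior} $\Bf$, and their words $a$ form the code of $T$. Let $\Bf^u$ be the module of all $u\in\SSS$ with $(0,u)\in\Bf$. Then $T$ is \emph{observable} if $\Bf^u=0$. It is \emph{controllable} if its dual, recalled below, is observable. This is equivalent to independence of the constraints~\cite{FGL13}.

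By \emph{trimming} we mean deleting all states and branches that lie on no trajectory. A trellis is \emph{state-trim} (\emph{branch-trim}) if it has no such states (branches). It is \emph{proper} if it has no nonzero branch $(s,0,0)$ or $(0,0,s)$. A \emph{zero path} is a path all of whose symbols vanish. In a proper trellis, all states on a nontrivial zero path are nonzero.

A \emph{local reduction} replaces one state module and its two constraint codes by ones of no larger cardinality and preserves the code. A trellis is \emph{locally irreducible} if all its local reductions are isomorphic to it. We call $T$ \emph{rigid} if every trellis of the same code with $|\SSS_i'|\leq|\SSS_i|$ for all $i$ is isomorphic to $T$. Rigid trellises are minimal and locally irreducible.

\begin{defi}
Let $\mu(\CC)$ be the least size of a trellis of $\CC$. Let $\mu_o(\CC)$, $\mu_c(\CC)$, $\mu_{oc}(\CC)$ be the least size of one that is observable, controllable, or both, respectively. For $*\in\{o,c,oc\}$, the \emph{cost exponent} $e_*(R)$ is the infimum of all $e$ for which $\mu_*(\CC)/\mu(\CC)^e$ is bounded over all codes over $R$.
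\end{defi}

By~\cite{GLF12}, all three exponents equal $1$ for fields.

\section{Duality}
The characters of a module $M$ form a module $\hat M=\Hom_\Z(M,\mathbb Q/\Z)$ over the opposite ring $R^{\rm op}$. The dual trellis $T^\circ$ of~\cite{Fo01} has alphabets $\hat\A_i$ and state modules $\hat\SSS_i$. Its branches at time $i$ are the triples $(\psi,\chi,\psi')$ with
\[
 \psi(s)+\chi(a)=\psi'(s')\quad\text{for all }(s,a,s')\in\CC_i .
\]
It realizes $\CC^\perp$ with the same state sizes, and $T^{\circ\circ}\cong T$. Hence $\mu_c(\CC)=\mu_o(\CC^\perp)$, and duals of rigid trellises are rigid. If $T^\circ$ is state-trim, then $T$ is proper.

We will use the following description of controllability.

\begin{prop}\label{P-Syn}
For each trellis $T$ of $\CC$ there are a module $H(T)\supseteq\A/\CC$ and maps $\tau_i:\SSS_i\to H(T)$ such that
\begin{equation}\label{e-syn}
 \tau_{i+1}(s')-\tau_i(s)=[a]\quad\text{for all }(s,a,s')\in\CC_i,
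\end{equation}
where $[a]$ is the class of $a\in\A_i\subseteq\A$ in $\A/\CC$. Moreover, $T$ is controllable if and only if $H(T)=\A/\CC$.
\end{prop}
\begin{IEEEproof}
Let $L\subseteq\A\times\SSS$ consist of the pairs $(a,(s_i-s_i')_i)$ with $(s_i,a_i,s'_{i+1})\in\CC_i$ for all $i$. Put $H(T)=(\A\times\SSS)/L$, and let $\tau_i$ be the natural maps. Then \eqref{e-syn} holds, and $\A/\CC$ embeds because $L\cap(\A\times0)=\CC\times0$. The characters of $H(T)$ are exactly the trajectories of $T^\circ$. Those that vanish on $\A/\CC$ are the ones with zero word.
\end{IEEEproof}

\section{Upper Bounds on the Cost}\label{S-Up}
The reduction in~\cite{GLF12} restricts a state space to a complement of an unobservable state. Over a ring there may be no complement. Instead, we carry a part of the state at time $0$ around the cycle, and recover some of the expense by merging.

\begin{prop}\label{P-Carry}
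Let $U\subseteq\Bf^u$ be a submodule on which $u\mapsto u_0$ is injective. Let $f:\SSS_0\to Q$ and $g:\SSS_0\to\SSS_0'$ be maps such that $(f,g)$ is injective and $g(u_0)=0$ for all $u\in U$. Put $U_i=\{(u_i,f(u_0))\mid u\in U\}$ for $i\neq0$. Then there is a trellis $T'$ of the same code with state modules $\SSS_0'$ and
\[
 \SSS_i'=(\SSS_i\times Q)/U_i,\quad |\SSS_i'|=|\SSS_i||Q|/|U|\quad(i\neq0).
\]
Its trajectories are exactly those obtained from trajectories $(a,s)$ of $T$ by keeping $a$ and taking the states $g(s_0)$ and $(s_i,f(s_0))+U_i$. In particular, $U$ is mapped to zero.
\end{prop}
\begin{IEEEproof}
The map $u\mapsto f(u_0)$ is injective, so $|U_i|=|U|$. Let $T^\sharp$ have state modules $\SSS_0'$ and $\SSS_i\times Q$, and branches
\begin{gather*}
 (g(s_0),a_0,(s_1,f(s_0))),\\
 ((s_i,x),a_i,(s_{i+1},x))\quad(0<i<n-1,\ x\in Q),\\
 ((s_{n-1},f(s_0)),a_{n-1},g(s_0)),
\end{gather*}
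where $(s_i,a_i,s_{i+1})$ runs through $\CC_i$. Each trajectory of $T$ induces one of $T^\sharp$. The trajectory $u^\sharp$ induced by $u\in U$ has state zero at time $0$. Define $T'$ by reducing the branches of $T^\sharp$ modulo the $U_i$.

Given a trajectory of $T'$, lift each of its branches to $T^\sharp$. For $i=1,\ldots,n-1$ in turn, the end of branch $i-1$ and the start of branch $i$ differ by an element of $U_i$. Remove this difference by adding to branch $i$ the $i$-th branch of a suitable $u^\sharp$. This does not change its image in $T'$. We arrive at a trajectory of $T^\sharp$. It comes from a path in $T$ from some $s_0$ to some $s_0^*$ with $f(s_0)=f(s_0^*)$ and $g(s_0)=g(s_0^*)$. Thus $s_0=s_0^*$, and the path is a trajectory.
\end{IEEEproof}

\medskip
The cost is therefore governed by how large $Q$ has to be compared with $U$.

\begin{defi}
A submodule $U\subseteq N$ is \emph{essential} if it meets every nonzero submodule nontrivially. It is \emph{tight} if no proper direct summand of $N$ contains it. Let $\alpha(R)$ be the infimum of $\log|U|/\log|N|$ over all $R$-modules $N$ with a simple essential submodule $U$. Let $\beta(R)$ be the same infimum over all $R$-modules and all $R^{\rm op}$-modules $N$ with a simple tight submodule $U$.
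\end{defi}

Essential submodules are tight. The largest essential extension of $U$ is its injective hull $E(U)$, which is finite. Hence
\[
 \alpha(R)=\min_{U\text{ simple}}\frac{\log|U|}{\log|E(U)|}>0,
\]
and $0\leq\beta(R)\leq\alpha(R)\leq1$. Recall that $R$ has \emph{finite representation type} if it has only finitely many indecomposable modules up to isomorphism.

\begin{prop}\label{P-Const}
(i) Each of $\alpha(R)=1$ and $\beta(R)=1$ holds if and only if $R$ is semisimple.\\
(ii) $\beta(R)>0$ if and only if $R$ has finite representation type.\\
(iii) $\alpha(\Z_{p^k})=\beta(\Z_{p^k})=1/k$ for every prime $p$.
\end{prop}
\begin{IEEEproof}
(i) If $R$ is semisimple, every submodule is a summand, so $\beta=1$. If $\alpha=1$, every simple module is injective. Then every module is semisimple, by induction on its length.

(ii) A simple submodule of an indecomposable module is tight. There are only finitely many modules of each cardinality, so infinite type implies $\beta=0$. Now let $R$ have finite type; by duality, so does $R^{\rm op}$. Let $U\subseteq N$ be simple and tight, and decompose $N$ into indecomposables. If some $X$ occurs more than $|\Hom(U,X)|$ times, two components $U\to X$ of the inclusion coincide. The elements of $N$ in which these two coordinates agree then form a proper summand containing $U$. So this does not happen, and $|N|$ is bounded.

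(iii) The pair $p^{k-1}\Z_{p^k}\subseteq\Z_{p^k}$ gives $\alpha\leq1/k$. Let $U=\inner{u}\subseteq N$ be simple and tight, and write $u=p^hw$ with $h$ maximal. As $u\notin p^{h+1}N$, some map $N\to\Z_{p^{h+1}}$ is nonzero on $u$. It is bijective on $\inner{w}$, so $\inner{w}$ is a summand. Thus $N=\inner{w}$ and $|N|\leq p^k$.
\end{IEEEproof}

\begin{theo}\label{T-Up}
Let $T$ be a trellis of $\CC$, and write $\alpha=\alpha(R)$ and $\beta=\beta(R)$.\\
(i) $\CC$ has an observable trellis with $|\SSS_i'|\leq|\SSS_i||\SSS_0|^{1-\alpha}$ for all $i$.\\
(ii) $\CC$ has a state-trim, branch-trim, proper, observable and controllable trellis with $|\SSS_i'|\leq|\SSS_i||\SSS_0|^{1-\beta}$ for all $i$.
\end{theo}
\begin{IEEEproof}
(i) By trimming $T^\circ$ we may assume that $T$ is proper. Then $U=\Bf^u$ is isomorphic to its image $U_0\subseteq\SSS_0$. Choose a submodule $K\subseteq\SSS_0$ maximal with $K\cap U_0=0$. Then $U_0$ embeds as an essential submodule of $Q=\SSS_0/K$, and so it contains the socle of $Q$. Since $Q$ embeds in the injective hull of its socle, $|Q|^\alpha\leq|U|$. Apply Proposition~\ref{P-Carry} with the quotient maps onto $Q$ and $\SSS_0/U_0$. The result is observable, and $|Q|/|U|\leq|\SSS_0|^{1-\alpha}$.

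(ii) Consider all trellises $T'$ of $\CC$ with
\[
 |\SSS_i'||\SSS_0'|^{1-\beta}\leq|\SSS_i||\SSS_0|^{1-\beta}\quad\text{for all }i.
\]
Choose one for which the triple
\begin{equation}\label{e-lex}
 \textstyle\big(|\SSS_0'|,\ \prod_i|\SSS_i'|,\ \prod_i|\CC_i'|\big)
\end{equation}
is lexicographically least. Trimming $T'$ or its dual shows that $T'$ is branch-trim and that both are state-trim. Hence both are proper.

Suppose that $T'$ is unobservable. Take a simple module $U$ of unobservable trajectories, and a smallest direct summand $Q$ of $\SSS_0'$ that contains its image. This image is tight in $Q$, so $|U|\geq|Q|^\beta$. Apply Proposition~\ref{P-Carry} with the projections onto $Q$ and onto a complement. This divides $|\SSS_0'|$ by $|Q|$ and multiplies the other state sizes by $|Q|/|U|\leq|Q|^{1-\beta}$, contrary to the choice of $T'$. The same argument applies to the dual.
\end{IEEEproof}

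\section{Matching Lower Bounds}\label{S-Low}
Let $0\neq U\subseteq N$ be modules. Put
\[
 \A_i=(N\times N)/\{(u,u)\mid u\in U\},
\]
and write $\inner{s,s'}$ for the class of $(s,s')$. Let $T(N,U,n)$ be the trellis of length $n$ with $\SSS_i=N$ and branches
\[
 (s,\inner{s,s'},s'),\qquad s,s'\in N.
\]
Denote its code by $\CC(N,U,n)$. Every state sequence $x\in N^n$ gives a trajectory. If $n-1$ of its symbols vanish, then $x=(u,\ldots,u)$ with $u\in U$, and all symbols vanish. Thus $\Bf^u\cong U$, and no nonzero codeword is supported on a single position.

\begin{exa}\label{E-Z4}
Let $N=\Z_4$ and $U=2\Z_4$. We may identify $\inner{s,s'}$ with $(s'-s,s'+s)\in\Z_4^2$. Then $T(N,U,n)$ is the four-state tail-biting trellis of the catastrophic encoder $(1-D,1+D)$. For $n\geq13$, the next theorem shows that it is the only trellis of its code of size at most $4$, and that every observable trellis has size at least $8$.
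\end{exa}

\begin{theo}\label{T-Low}
Let $n>6\log_2|N|$ and $\CC=\CC(N,U,n)$.\\
(i) If $U$ is essential, then $\mu_o(\CC)\geq|N|^2/|U|$.\\
(ii) If $U$ is tight, then $\mu_{oc}(\CC)\geq|N|^2/|U|$.\\
(iii) If $U\subseteq JN$, where $J$ is the Jacobson radical of $R$, then $T(N,U,n)$ is rigid.
\end{theo}
\begin{IEEEproof}
We begin by computing $\A/\CC$. Let
\[
 \textstyle H=N^n/\{u\in U^n\mid\sum_iu_i=0\},
\]
and let $\sigma_i:N\to H$ be induced by the $i$-th coordinate inclusion. Sending $\inner{s,s'}\in\A_i$ to $\sigma_{i+1}(s')-\sigma_i(s)$ defines a surjection $\A/\CC\to H$. Both modules have $|N|^n/|U|^{n-1}$ elements, so we may identify them. The maps $\sigma_i$ are injective and agree on $U$. Call their common image of $U$ by $\bar U$. The submodules $\sigma_i(N)/\bar U$ of $H/\bar U$ are independent. Summing coordinates gives a map $\Sigma:H\to N$ with $\Sigma\sigma_i=\mathrm{id}$.

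Now let $T$ be any trellis of $\CC$. In all three parts we may assume $|T|\leq|N|^2$. Let $P$ be the module of all pairs $(b,x)\in\Bf\times N^n$ such that $b$ and $x$ give the same codeword. The projection $P\to N^n$ is surjective; denote its components by $\pi_i$. Define $\theta_i:P\to H(T)$ by applying $\tau_i$ to the state of $b$ at time $i$. By \eqref{e-syn},
\[
 \theta_{i+1}-\theta_i=\sigma_{i+1}\pi_{i+1}-\sigma_i\pi_i .
\]
Hence there is a single map $\Theta:P\to H(T)$ with
\begin{equation}\label{e-Theta}
 \theta_i=\Theta+\sigma_i\pi_i\quad\text{for all }i.
\end{equation}
For $u\in U$ the pair $(0,(u,\ldots,u))$ lies in $P$, and
\begin{equation}\label{e-U}
 \Theta(0,(u,\ldots,u))=-\sigma_0(u).
\end{equation}
So $W=\im\Theta$ contains $\bar U$. Also $|W|\leq|\SSS_0||N|\leq|N|^3$. We claim that
\begin{equation}\label{e-key}
 |T|\geq|W||N|/|U|.
\end{equation}

Let $K=\ker\Theta$. Its image in $N^n$ has index at most $|W|$ and lies in $\prod_i\pi_i(K)$. Hence $\pi_i(K)\neq N$ for at most $\log_2|W|$ indices $i$. The modules $(W\cap\sigma_i(N))/\bar U$ are independent in $W/\bar U$, so at most $\log_2|W|$ of them are nonzero. As $n>2\log_2|W|$, some $i$ satisfies both $\pi_i(K)=N$ and $W\cap\sigma_i(N)=\bar U$. For this $i$, equation \eqref{e-Theta} gives $\theta_i(K)=\sigma_i(N)$, and therefore $\im\theta_i=W+\sigma_i(N)$. Since $\theta_i$ factors through $\SSS_i$, this proves \eqref{e-key}.

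(i) If $T$ is observable, then $P\to N^n$ is bijective. So we may define $\vartheta:N\to W$ by evaluating $\Theta$ at the element over $(s,\ldots,s)$. By \eqref{e-U}, $\vartheta$ is injective on $U$. Since $U$ is essential, $\vartheta$ is injective, and $|W|\geq|N|$.

(ii) If $T$ is observable and controllable, then $\vartheta$ takes values in $H(T)=H$. The endomorphism $\varphi=-\Sigma\vartheta$ of $N$ fixes $U$ pointwise. By Fitting's lemma, $\im\varphi^\ell$ is a direct summand of $N$ for large $\ell$. It contains $U$, so it equals $N$. Again $|W|\geq|N|$.

(iii) Suppose $|T|\leq|N|$. Then \eqref{e-key} forces $W=\bar U$, and \eqref{e-Theta} gives $\im\theta_i+\bar U=\sigma_i(N)$ for every $i$. By Nakayama's lemma, $\im\theta_i=\sigma_i(N)$. As $|\SSS_i|\leq|N|$, we may identify $\SSS_i$ with $N$ so that $\tau_i=\sigma_i$. By \eqref{e-syn}, each branch $(s,a,s')$ then has $[a]=[\inner{s,s'}]$. Since $\CC\cap\A_i=0$, we get $a=\inner{s,s'}$. So $\CC_i$ is determined by a submodule of $N\times N$. This submodule maps onto $\A_i$, because $\CC$ does. The kernel of $N\times N\to\A_i$ lies in $J(N\times N)$, so the submodule is all of $N\times N$, again by Nakayama's lemma.
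\end{IEEEproof}

\medskip
This leads to our main result.

\begin{theo}\label{T-Main}
For every finite ring $R$,
\begin{gather*}
 e_o(R)=2-\alpha(R),\qquad e_c(R)=2-\alpha(R^{\rm op}),\\
 e_{oc}(R)=2-\beta(R).
\end{gather*}
In particular, $e_o(R)$ and $e_c(R)$ are always less than $2$, whereas $e_{oc}(R)=2$ if and only if $R$ has infinite representation type. If $R$ is semisimple, all three exponents equal $1$. Otherwise all three exceed $1$, and there are rigid unobservable trellises as well as rigid uncontrollable trellises over $R$.
\end{theo}
\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{T-Up} and duality.

If $U\subseteq N$ is essential, then so is $U^r\subseteq N^r$. The same holds for tightness. Indeed, by the Fitting argument above, $U$ is tight exactly when every endomorphism of $N$ that fixes $U$ pointwise is invertible. This says that the left ideal $\{\varphi\in\End(N)\mid\varphi(U)=0\}$ lies in the radical of $\End(N)$. An endomorphism of $N^r$ fixing $U^r$ then differs from the identity by a matrix over this radical, and so it is invertible.

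Put $\rho=\log|U|/\log|N|$ and $\CC=\CC(N^r,U^r,n)$ with $n>6r\log_2|N|$. Then $\mu(\CC)\leq|N|^r$. Theorem~\ref{T-Low} gives the lower bound $|N|^{(2-\rho)r}$, for $\mu_o(\CC)$ in the essential case and for $\mu_{oc}(\CC)$ in the tight case. Letting $r\to\infty$ shows that the corresponding exponent is at least $2-\rho$. Pairs over $R^{\rm op}$ are treated by passing to dual codes. This proves the three formulas.

The remaining claims follow from Proposition~\ref{P-Const} and from Theorem~\ref{T-Low}(iii) with $N=R$ and $U=J$, applied over $R$ and over $R^{\rm op}$.
\end{IEEEproof}

\begin{exa}
The ring $R=\F_2[x,y]/(x^2,y^2)$ is the injective hull of its only simple module $\F_2$, so $e_o=e_c=7/4$. It is the group algebra of the Klein four-group and has infinite representation type~\cite{ARS95}. Thus $e_{oc}=2$. In the worst case, requiring both properties is as costly, in the exponent, as requiring a conventional trellis.
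\end{exa}

\section{Span-Two Conditions over $\Z_{p^k}$}\label{S-Zq}
In this section $q=p^k$, $R=\Z_q$, and the codes lie in $\Z_q^n$. Call $\CC$ \emph{admissible} if neither $\CC$ nor $\CC^\perp$ has a nonzero word supported on two cyclically consecutive positions. A trellis is \emph{span-two-observable} if it has no nontrivial zero path of length $n-2$; this implies observability. It is \emph{span-two-controllable} if its dual is span-two-observable. Over a field, a trellis of an admissible code is locally irreducible exactly when it has these two properties and is state-trim, branch-trim and proper \cite[Thm.~IV.4]{GLF12}.

We first show that our lower bound does not depend on short words or on large alphabets.

\begin{theo}\label{T-Scalar}
Let $k\geq2$. For every even $r\geq2$ there is an admissible code over $\Z_q$ that has a rigid unobservable trellis of size at most $q^{r+2}$, while all its observable trellises have size at least $q^{(2-1/k)r}$.
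\end{theo}
\begin{IEEEproof}
Let $N=\Z_q^r$, $U=p^{k-1}N$ and $n>6r\log_2q$. Then $U$ is essential and lies in $JN=pN$. The formulas
\[
 x=s'-s,\qquad y=s'-s+ps
\]
define an embedding $\inner{s,s'}\mapsto(x,y)$ of $\A_i$ in $\Z_q^{2r}$. List the coordinates of each such block in the order
\[
 x_1,x_2,y_1,y_2,\ x_3,x_4,y_3,y_4,\ \ldots
\]
This turns $\CC(N,U,n)$ into a code $\CC\subseteq\Z_q^{2rn}$. It is a direct sum of $r$ codes on disjoint sets of positions, one for each subscript. Each summand projects onto every one of its positions and has no word of weight one. Consecutive positions belong to different summands. Hence $\CC$ is admissible.

View each constraint code of $T(N,U,n)$ as a code of length $2r$, with $s$ attached to the first symbol and $s'$ to the last. It has a conventional trellis that minimizes all state sizes at once and is unique up to isomorphism~\cite{FT93}. Joining these trellises gives an unobservable trellis $T^*$ of $\CC$. One way to realize a block is to store $s_c$ before the position of $x_c$, both $s_c$ and $s_c'$ between $x_c$ and $y_c$, and $s_c'$ afterwards. Therefore $|T^*|\leq q^{r+2}$.

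Let $T$ be any trellis of $\CC$. Combine the sections of each block into one, and delete the branches whose symbols lie outside $\A_i$. This yields a trellis $T^\flat$ of $\CC(N,U,n)$, which is observable if $T$ is. The lower bound now follows from Theorem~\ref{T-Low}(i).

Finally, suppose that no state module of $T$ is larger than that of $T^*$. Then $T^\flat\cong T(N,U,n)$ by Theorem~\ref{T-Low}(iii). Any two states at consecutive times are joined in $T^\flat$, so a deleted branch would give a nonzero codeword supported on one block. Thus nothing was deleted. Each block of $T$ then realizes the same code as the corresponding block of $T^*$, and uniqueness gives $T\cong T^*$.
\end{IEEEproof}

\medskip
The same proof works over $\Z_M$ for every multiple $M$ of $q$. So the rigidity and the lower bound persist if arbitrary finite abelian state groups are allowed. The dual codes give the corresponding statements for controllability.

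Next we show that the span-two conditions do not increase the exponent any further.

\begin{theo}\label{T-S2}
Let $\CC\subseteq\Z_q^n$ be admissible, and put $m=\log_q\mu(\CC)+4k$. Then $\CC$ has a state-trim, branch-trim, proper, span-two-observable and span-two-controllable trellis $T$ with
\[
 \log_q|T|\leq(2-1/k)\,m+2\sqrt m .
\]
\end{theo}
\begin{IEEEproof}
A path from time $j+1$ to time $j-1$ will be said to \emph{omit $j$}. Let $j\neq0$, and let $U$ be a module of zero paths omitting $j$ on which $u\mapsto u_0$ is injective. Let $\SSS_0=Q\oplus\SSS_0'$ with all $u_0\in Q$. As in \cite[Ex.~IV.5]{GLF12}, we close these paths. That is, we replace $\SSS_j$ by $\SSS_j\times U$ and adjoin the generators $(u_{j-1},0,(0,u))$ and $((0,u),0,u_{j+1})$ to the adjacent constraint codes. The new behavior is the direct sum of $\Bf$ and the closed paths, so the code is unchanged. Then we apply Proposition~\ref{P-Carry} with the projections $f,g$ onto $Q,\SSS_0'$. We call this operation a \emph{cut}, and we allow $U=0$.

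Call $T$ \emph{free} if $\Bf$ projects onto $\SSS_0\times\A_{-1}\times\A_0$. Trimming or cutting $T$ clearly preserves freeness of $T$. It also preserves freeness of $T^\circ$. For trimming, this holds because characters extend from submodules and dual trajectories restrict to them. For a cut, let $\psi_0'\in\hat\SSS_0'$ and $\chi_{-1},\chi_0$ be given. Extend them to a trajectory $(\chi,\psi)$ of $T^\circ$ with $\psi_0=\psi_0'g$. Along a path $u\in U$ the value $\psi_i(u_i)$ is constant, and it is zero at time $0$. Hence the $\psi_i$ with $i\neq0$, extended by zero on the new factors $U$ and $Q$, satisfy the new constraints and vanish on the $U_i$. Together with $\psi_0'$ they form the required dual trajectory.

Start with a trellis of size $\mu(\CC)$ and trim it. Let $K\subseteq\SSS_0$ consist of the states of the trajectories with $a_{-1}=a_0=0$. Its index is at most $q^2=p^{2k}$. Decompose $\SSS_0$ into cyclic groups. Some at most $2k$ of them have a sum $Q$ with $Q+K=\SSS_0$. Cut with this $Q$ and $U=0$. The result is free, because $g(K)=\SSS_0'$ and, by admissibility, $\CC$ projects onto $\A_{-1}\times\A_0$. The size has grown by a factor of at most $q^{2k}$. Repeating this for the dual gives a free trellis with free dual and size at most $q^m$.

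Write $d_i=\log_q|\SSS_i|$. Consider all free trellises of $\CC$ with free dual for which there are real numbers $z_i\geq0$ with
\begin{equation}\label{e-inv}
\begin{gathered}
 d_i+(1-1/k)d_0\leq(2-1/k)m+z_i\quad\text{for all }i,\\
 \textstyle d_0+\sum_iz_i\leq m .
\end{gathered}
\end{equation}
The trellis just constructed is one of them, with all $z_i=0$. Choose $T$ among them to minimize \eqref{e-lex}. As before, $T$ is branch-trim, and $T$ and $T^\circ$ are state-trim and proper.

Suppose that a nontrivial zero path omits some $j\neq0$. Take a module $U$ of order $p$ of such paths. As in the proof of Proposition~\ref{P-Const}(iii), its image in $\SSS_0$ lies in a cyclic summand $Q$. Put $\nu=\log_q|Q|\in[1/k,1]$. The cut lowers $d_0$ by $\nu$, raises $d_j$ by $\nu$, and raises every other $d_i$ by $\nu-1/k\leq(1-1/k)\nu$. So \eqref{e-inv} still holds once $z_j$ is increased by $1/k$. This contradicts the choice of $T$.

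Suppose that a nontrivial zero path $u$ omits $0$. There are branches $(s,a_0,u_1)$ and $(u_{-1},a_{-1},s')$. Every dual trajectory satisfies $\psi_1(u_1)=\psi_{-1}(u_{-1})$, and hence
\[
 \psi_0(s-s')+\chi_{-1}(a_{-1})+\chi_0(a_0)=0 .
\]
Since $T^\circ$ is free, $s=s'$ and $a_{-1}=a_0=0$. So $u$ extends to an unobservable trajectory. This contains a nontrivial zero path omitting $1$, which we have excluded. Thus $T$ is span-two-observable, and by the same argument so is $T^\circ$.

It remains to bound $d_i$. As $T$ is state-trim and proper, $|d_{i+1}-d_i|\leq1$. Consider the $\lceil\sqrt m\,\rceil$ consecutive times starting at $i$. Either one of them is $0$, where $d_0\leq m$, or they are distinct and one of them has $z_j\leq\sqrt m$. In both cases \eqref{e-inv} gives $d_i\leq(2-1/k)m+2\sqrt m$.
\end{IEEEproof}

\medskip
By Theorem~\ref{T-Scalar}, the factor $2-1/k$ is optimal for $k\geq2$.

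\section{General Graphs}\label{S-Graph}
Let $G=(V,E)$ be a connected simple graph with maximum degree $\Delta\geq1$ and treewidth $\tw(G)$. Write $\delta(v)$ for the set of edges at $v$. A realization on $G$ has an alphabet $\A_v$ for each vertex, a state module $\SSS_e$ for each edge, and constraint submodules $\CC_v\subseteq\A_v\times\prod_{e\in\delta(v)}\SSS_e$. Observability and controllability are defined as before. Over a field they cost nothing on any graph~\cite{FGL13}.

We work over the ring
\[
 \Lambda=\F_2[x,y,z]/(x,y,z)^2
\]
with $16$ elements. Signs play no role here, and the proof of Proposition~\ref{P-Syn} applies unchanged. It gives, for a controllable realization, maps $\tau_e:\SSS_e\to\A/\CC$ with $\sum_{e\in\delta(v)}\tau_e(s_e)=[a_v]$ on $\CC_v$.

A \emph{bramble} is a family of connected vertex sets any two of which meet or are joined by an edge. By~\cite{ST93}, $G$ has a bramble such that every set of at most $\tw(G)$ vertices is disjoint from some member.

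\begin{theo}\label{T-Graph}
For all sufficiently large $d$ there is a code over $\Lambda$ that has a realization on $G$ with $\log_2|\SSS_e|=2d+2$ for all $e$, while each of its observable and controllable $\Lambda$-linear realizations on $G$ has an edge with
\[
 \log_2|\SSS_e|\geq 2d\,\tw(G)/\Delta .
\]
\end{theo}
\begin{IEEEproof}
For an $\F_2$-space $M$ with endomorphisms $Y,Z$, let $\Phi(M)$ be the $\Lambda$-module $M\times M$ on which $x,y,z$ send $(t,t')$ to $(0,t)$, $(0,Yt)$, $(0,Zt)$. A $\Lambda$-linear map $\theta:\Phi(M)\to\Phi(M')$ commutes with $x$, so it is block triangular with two equal diagonal blocks $\bar\theta:M\to M'$. The map $\bar\theta$ commutes with $Y$ and $Z$, and the rank of $\theta$ is at least twice that of $\bar\theta$.

Let $d\geq2$ be so large that $K=\F_{2^d}$ contains elements $\lambda_f$, $f\in E$, with distinct minimal polynomials of degree $d$ over $\F_2$. For $D\subseteq E$ let $N_D=K^D\times\F_2$, with
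\[
 \textstyle Y(t,u)=((\lambda_ft_f)_f,0),\quad Z(t,u)=(0,\sum_f\Tr t_f).
\]
We regard each $N_D$ as an invariant subspace of $N_E$, so that all of them share the factor $\F_2$. Write $N_f=N_{\{f\}}$. Take the state modules $\Phi(N_f)$, the alphabets $\A_v=\Phi(N_{\delta(v)})$, and the constraints $a_v=\sum_{f\in\delta(v)}s_f$. Let $\CC$ be the code of this realization. It is a quotient of $P=\bigoplus_f\Phi(N_f)$. The sum of all symbols vanishes on $\CC$, so it defines a map $\A/\CC\to\Phi(N_E)$.

Now take any observable and controllable realization of $\CC$, and form the composites
\[
 \theta_e:\ P\to\CC\to\SSS_e\xrightarrow{\ \tau_e\ }\A/\CC\to\Phi(N_E).
\]
The second map exists by observability. We have
\begin{equation}\label{e-flow}
 \textstyle\sum_{e\in\delta(v)}\theta_e(s)=\sum_{f\in\delta(v)}s_f\qquad(s\in P,\ v\in V).
\end{equation}
The restriction of $\bar\theta_e$ to $N_f$ commutes with $Y$. So it maps $K$ into the $f$-th copy of $K$, as multiplication by some $\gamma\in K$, and it maps $\F_2$ into $\F_2$, as multiplication by some $c\in\F_2$. Commuting with $Z$ means $\Tr(\gamma t)=c\Tr t$ for all $t$, and thus $\gamma=c$. Hence there is a set $D_e\subseteq E$ with
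\[
 \textstyle\bar\theta_e(s)=\sum_{f\in D_e}s_f .
\]
It follows that $\log_2|\SSS_e|\geq2d|D_e|$. We must show that $\kappa=\max_e|D_e|$ is at least $\tw(G)/\Delta$.

Place $((0,1),0)\in\Phi(N_f)$ on every edge $f$ of a cycle of $G$, and zero elsewhere. This element of $P$ gives the zero codeword, so $\theta_e$ annihilates it. Thus $D_e$ meets every cycle in an even number of edges, and so it is the edge cut of a bipartition of $V$.

Let $B_e$ consist of one endpoint of each edge of $D_e$. A member of the bramble that avoids $B_e$ lies on one side of this cut. Any two such members meet or are adjacent, so they lie on the same side. Let $X_e$ be a side containing none of them. By \eqref{e-flow}, the sets $D_e$ with $e\in\delta(v)$ add up to $\delta(v)$ modulo $2$. Since $G$ is connected, the $\F_2$-valued function
\[
 \textstyle 1_{\{v\}}+\sum_{e\in\delta(v)}1_{X_e}
\]
is constant on $V$. The sum of these functions over all $v$ is the constant $1$, so one of them, say for $v=w$, is the constant $1$. Hence $\{w\}$ and the sets $X_e$ with $e\in\delta(w)$ cover $V$. Therefore no member of the bramble avoids $\{w\}\cup\bigcup_{e\in\delta(w)}B_e$. This set has at most $1+\Delta\kappa$ elements, and so $\Delta\kappa\geq\tw(G)$.
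\end{IEEEproof}

\begin{exa}
The minimal realization on a spanning tree, with trivial states on the other edges, is observable and controllable. By the cut-set bound~\cite{Fo01}, its state size at a tree edge is at most the product of the state sizes of any realization on $G$ across the corresponding cut. These cuts have $O(|V|)$ edges for bounded degree, and $O(\sqrt{|V|})$ edges for a comb in a square grid. Hence the cost exponent for both properties over $\Lambda$ has order exactly $|V|$ on bounded-degree expanders, and order exactly $\sqrt{|V|}$ on square grids.
\end{exa}

\section{Summary and Comparison}
We have found the cost exponents of observability and controllability for linear tail-biting trellises over every finite ring. Some values are as follows.
\[
\begin{array}{l|ccc}
 R & e_o & e_c & e_{oc}\\ \hline
 \text{a field} & 1&1&1\\
 \Z_4 & 3/2&3/2&3/2\\
 \Z_{p^k} & 2-1/k&2-1/k&2-1/k\\
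 \F_2[x,y]/(x^2,y^2) & 7/4&7/4&2
\end{array}
\]
The first row is due to \cite{GLF12,FGL13}, whose results over fields are unaffected. Their extension to groups, as stated in~\cite{FGL13}, is ruled out by Theorem~\ref{T-Scalar} and the remark after it.

Several related phenomena are known. On the infinite time axis, a minimal group realization need not be observable, and a convolutional code over a ring need not have a noncatastrophic encoder; see \cite{LFMT94,KP09}. The encoder in Example~\ref{E-Z4} is a familiar one of this kind. Those facts do not bound the size of tail-biting trellises, since a block code always has observable trellises, and these may vary with time. For tail-biting group trellises, Conti and Boston~\cite{CB15} observed that the factorization theorem of Koetter and Vardy needs modification, and Forney~\cite{Fo15} proved a version based on granules. Yang and Qin~\cite{YQ07} construct trellises for abelian group codes from $p$-bases. We know of no earlier determination of the cost of observability or controllability.

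Some of our tools are borrowed. The map $\Theta$ in \eqref{e-Theta} plays the role of the displacement matrix of Nori and Shankar~\cite{NS06}. With $U=0$ and $Q=\SSS_0$, Proposition~\ref{P-Carry} is the usual passage to a conventional trellis. Tight inclusions are the left minimal monomorphisms of~\cite{ARS95}, and $\Phi$ is the standard construction showing that $\Lambda$ has wild representation type.

Our lower bounds concern linear realizations, and in Section~\ref{S-Zq} also abelian group realizations. They say nothing about realizations without algebraic structure. We leave open whether the exponent on general graphs is unbounded already over $\Z_4$.

\end{document}
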